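# Best Rates for Approximate Weak Greedy Algorithms with Freely Chosen Atoms

Claude

*Autonomous unpublished manuscript*

The approximate weak greedy algorithms of Gribonval and Nielsen produce exactly those expansions in a real Hilbert space whose residual norm never increases. We determine how fast the best of them is when the atoms may be chosen freely from the dictionary. Suppose that an element has $N$-term approximants with accuracy $O(N^{-r})$, $r\ge 1/2$, and with coefficients bounded in $\ell^1$. Then $m$ steps with suitable relative errors reach the accuracy $O(m^{-2r/(2r+1)})$, and this order is sharp for general dictionaries. A single expansion attains it for all $m$ up to a logarithmic factor. If the relative errors must stay bounded away from $1$, the sharp order is $m^{-1/2}$ for every such $r$.

We also treat relative errors $\varepsilon_m$ that are prescribed in advance. If $1-\varepsilon_m\asymp m^{-\alpha}$ with $0<\alpha<1$, and $r>1/2$, the supremum of the exponents attainable in general dictionaries is $\min\{(1+\alpha)/2,\ r(1-\alpha)\}$.

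*Key Words:* approximate weak greedy algorithm, monotone expansion, best $m$-term approximation, rate of convergence, over-relaxation, coupling

## 1. INTRODUCTION

Let $\mathcal D$ be a dictionary in a real Hilbert space $\mathcal H$, that is, a set of unit vectors (atoms) with dense span. Good $m$-term approximants of $f\in\mathcal H$ for different values of $m$ may have nothing in common. Matching Pursuit and its weak version [Tem00] give something more rigid: a single series, each term of which leaves the earlier coefficients untouched and does not increase the residual norm. Gribonval and Nielsen [GN01] allowed a relative error in each coefficient and obtained the following procedure.

**Approximate Weak Greedy Algorithm (AWGA).** The parameters are weakness parameters $t_m\in[0,1]$ and relative errors $\varepsilon_m\in[-1,1]$. Starting from $f_0=f$, do the following for $m=1,2,\dots$

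1. Select $g_m\in\mathcal D$ with $|\langle f_{m-1},g_m\rangle|\ge t_m\sup_{g\in\mathcal D}|\langle f_{m-1},g\rangle|$.
2. Set $c_m=(1+\varepsilon_m)\langle f_{m-1},g_m\rangle$ and $f_m=f_{m-1}-c_mg_m$.
3. The $m$th approximant is $G_m=f-f_m=\sum_{k\le m}c_kg_k$.

*Remark 1.1.* Each step satisfies
$$\|f_{m-1}\|^2-\|f_m\|^2=(1-\varepsilon_m^2)\langle f_{m-1},g_m\rangle^2. \tag{1}$$
As observed in [GN01], every expansion with nonincreasing residual norms is an AWGA with $t_m=0$. We take $t_m=0$ throughout, so the atoms are chosen freely.

*Remark 1.2.* If $\varepsilon_k\le1-\delta$ for $k\le m$, where $\delta>0$, then (1) gives $c_k^2\le\frac2\delta(\|f_{k-1}\|^2-\|f_k\|^2)$. Hence
$$\sum_{k\le m}|c_k|\le\|f\|\sqrt{2m/\delta}. \tag{2}$$

Earlier work concerns the *worst* realization of such algorithms. Conditions for convergence are given in [Tem00, GN01, GL05, Nov26]. Rates have mostly been studied on the closed convex hull $A_1$ of $\pm\mathcal D$, starting with [DT96]. There the sharp exponent for Matching Pursuit is $0.182\ldots$ [Sil04, KS23], and negative relative errors give exponents up to about $0.305$, see [KS23]. The orthogonal greedy algorithm goes beyond the exponent $1/2$ for sufficiently compact dictionaries [SX22], but it recomputes all coefficients at each step.

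Remark 1.1 suggests the opposite question, which we have not found in the literature. *How much of the rate of $N$-term approximation can the best AWGA retain?* For $0\le\delta\le1$ put
$$\mu_m^\delta(f)=\inf\{\|f_m\|:\ g_k\in\mathcal D,\ -1\le\varepsilon_k\le1-\delta\text{ for }k\le m\},\qquad \mu_m=\mu_m^0 .$$
For a class of elements, $\mu^\delta_m$ denotes the supremum over the class. We call $\sum|a_j|$ the *weight* of a combination $\sum a_jg_j$, and we write $E_N(f)$ for the distance from $f$ to the combinations of $N$ atoms with weight at most $1$. For $r\ge1/2$ let
$$\mathcal A^r=\{f:\ E_N(f)\le N^{-r}\text{ for all }N\ge1\},\qquad s_r=\frac{2r}{2r+1}.$$
Maurey's sampling argument [Pis81] shows that $\mathcal A^{1/2}=A_1$. Larger values of $r$ arise for smoothly parameterized dictionaries [SX24].

In Section 2 we prove that, with absolute constants,
$$\sup_{\mathcal D}\ \mu_m^\delta(\mathcal A^r)\ \asymp\ m^{-s_r}+\sqrt{\delta/m}. \tag{3}$$
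Thus, in the worst case, no choice of atoms takes the algorithm with exact coefficients beyond $m^{-1/2}$, while for $r>1/2$ relative errors close to $1$ do. In Section 3 we show that the barrier $m^{-1/2}$ on $A_1$ is present in every dictionary that is not norming, and we give examples. In Section 4 the relative errors are prescribed and only the atoms are chosen.

The lower bounds hold for all weakness parameters. The upper bounds start from given $N$-term approximants and count the terms of the expansion. They make no claim about greedy selection or running time.

That near-reflections can give a quadratic speedup in special configurations is classical: see Young's theory of over-relaxation for consistently ordered matrices [You54] and Grover's two reflections [Gro96]. Our construction borrows three further ideas. These are coupling by reflection [LR86], the use of a random offset to follow a path with few moves [KV05], and reflection along chords of a level set [Nea03].

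## 2. RATES OF AWGA IN GENERAL DICTIONARIES

We first prove the upper bound in (3), and then show by counter-examples that neither of its terms can be improved.

### 2.1. Upper Bounds

The main estimate is an inequality of Jackson type.

**THEOREM 2.1.** *Let $\mathcal D$ be any dictionary, and let $h$ be a combination of $N$ atoms with weight at most $B$. Then for all $f\in\mathcal H$, $m\ge1$ and $0\le\delta\le1$,*
$$\mu_m^\delta(f)\le\|f-h\|+72B\frac{\sqrt N}{m}+12B\sqrt{\frac\delta m}. \tag{4}$$
*In particular, $\mu_m^\delta(\mathcal A^r)\le103\,m^{-s_r}+12\sqrt{\delta/m}$ for $r\ge1/2$.*

Here the expansion may depend on $m$. Removing this dependence costs at most a logarithmic factor.

**THEOREM 2.2.** *Let $\mathcal D$ be any dictionary and $r\ge1/2$. For every $f\in\mathcal A^r$ one can choose atoms and relative errors in $[-1,1]$ so that*
$$\|f_m\|\le C_r(\log m)^{3/2}\,m^{-s_r}\qquad\text{for all }m\ge2 .$$

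The plan is as follows. It is easy to reduce $h$ by a very large number of small steps. We surround this slow path by a moving convex body, and let a random point jump across the body whenever it is about to be left behind. The point jumps rarely, and its jumps serve as a guide for the AWGA.

We need three lemmas. Fix $\varphi_1,\dots,\varphi_N\in\pm\mathcal D$, not necessarily independent, and numbers $0<\kappa\le\sigma$. The signs do not matter, since $g$ and $-g$ give the same AWGA step. For $z\in\mathbb R^N$ put
$$Sz=\sum_jz_j\varphi_j,\qquad \Phi(z)=\|Sz\|^2+2\kappa\|z\|_1,\qquad K=\{z:\Phi(z)\le N\sigma^2\}.$$
Then $K$ is a symmetric convex body. Let $e_1,\dots,e_N$ be the coordinate vectors.

**LEMMA 2.1.** *Fix $j$, and let $z$ be uniformly distributed in $K$. Let $L$ and $\bar z$ be the length and the midpoint of the chord of $K$ through $z$ parallel to $e_j$. Then*
$$|\langle S\bar z,\varphi_j\rangle|\le\kappa\ \text{ almost surely},\qquad \mathbb E\,\frac1L\le\frac9\sigma,\qquad \mathbb E\,L\le\frac72\sigma .$$

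*Proof.* Almost surely $L>0$. Since $\Phi$ takes the same value at both ends of the chord,
$$2L\langle S\bar z,\varphi_j\rangle+2\kappa\big(|\bar z_j+L/2|-|\bar z_j-L/2|\big)=0 .$$
This gives the first assertion.

Next compare each term of $\Phi$ with its linear interpolant on the chord. At the point $z$ at distance $\ell$ from one end we get
$$\ell(L-\ell)\le N\sigma^2-\Phi(z)\le L^2/4+\kappa L. \tag{5}$$
On $K'=\frac N{N+1}K$, convexity gives $N\sigma^2-\Phi\ge\sigma^2/2$. By (5) and $\kappa\le\sigma$, every chord meeting $K'$ has length at least $\sigma/3$. If $P$ is the projection along $e_j$, the volumes therefore satisfy
$$|K|\ge\frac\sigma3|PK'|\ge\frac{\sigma}{3e}|PK| .$$
By Fubini's theorem, $\mathbb E(1/L)\le|PK|/|K|\le9/\sigma$.

Finally, $\Phi(\lambda z)\ge\lambda^2\Phi(z)$ for $0\le\lambda\le1$. So $\Phi(z)\ge N\sigma^2\|z\|_K^2$ on $K$, where $\|\cdot\|_K$ is the gauge of $K$. As $\mathbb E\|z\|_K^2=N/(N+2)$, averaging the left inequality in (5) yields $\mathbb EL^2/6\le2\sigma^2$. Thus $\mathbb EL\le\sqrt{12}\,\sigma$. ∎

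The second lemma constructs the guide.

**LEMMA 2.2.** *Let $h=Sa$, where $a_j\ge0$ and $\sum a_j\le B$. There are $x_0,\dots,x_M\in\mathcal H$ of the form*
$$x_i=x_{i-1}-2u_i\psi_i,\qquad u_i>0,\quad\psi_i=\varphi_{j(i)},$$
*such that, with $b_i=\langle x_{i-1},\psi_i\rangle-u_i$:*

(a) *$b_i\ge0$ for all $i$;*

(b) *$\|x_0-h\|\le\sigma\sqrt N$ and $\|x_M\|\le\sigma\sqrt N+\sqrt{2B\kappa}$;*

(c) *$M\le36B/\sigma$, $\ \sum u_i^2\le4B\sigma$ and $\ \sum b_i\le36\|h\|^2/\sigma$;*

(d) *$\sum_j\big(\sum_{i:\,j(i)=j}2u_i-a_j\big)_+\le N\sigma^2/\kappa$.*

*Proof.* We begin with the slow path. Put $a^0=a$. Suppose that $0\le a^{k-1}\le a$ coordinatewise and $\|Sa^{k-1}\|^2>2B\kappa$. Since
$$\|Sa^{k-1}\|^2=\sum_ja_j^{k-1}\langle Sa^{k-1},\varphi_j\rangle,$$
some $j=j_k$ has $a_j^{k-1}>0$ and $\langle Sa^{k-1},\varphi_j\rangle\ge2\kappa$. Set
$$d_k=\min\{a_j^{k-1},\kappa/2\},\qquad a^k=a^{k-1}-d_ke_j .$$
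Each step subtracts $\kappa/2$ or annihilates a coordinate. The path therefore ends at some $a^n\ge0$ with $\|Sa^n\|^2\le2B\kappa$. Let $\beta_k=\frac12\langle S(a^{k-1}+a^k),\varphi_{j_k}\rangle$. Step $k$ lowers the squared norm by $2d_k\beta_k$, so
$$\beta_k\ge\kappa,\qquad\sum d_k\le B,\qquad\sum2d_k\beta_k\le\|h\|^2. \tag{6}$$

Now take $p^0$ uniformly distributed in $a^0+K$, and define $p^k\in a^k+K$ inductively. The line through $p^{k-1}$ parallel to $e_{j_k}$ meets $a^{k-1}+K$ in an interval $I$. It meets $a^k+K$ in $I'=I-d_ke_{j_k}$. If $p^{k-1}\in I'$, let $p^k=p^{k-1}$. Otherwise the point *jumps*: $p^k$ is the image of $p^{k-1}$ under the reflection of the line that exchanges $I$ and $I'$.

This rule fixes $I\cap I'$ and maps $I\setminus I'$ isometrically onto $I'\setminus I$. Hence $p^k$ is uniformly distributed in $a^k+K$, and Lemma 2.1 applies at every step.

Write $p^k=p^{k-1}-2U_ke_{j_k}$ and $L=|I|$. Then $0\le2U_k\le L+d_k$. Conditionally on the line, a jump has probability at most $d_k/L$. The conditional mean of $2U_k$ is $d_k$, the distance between the midpoints of $I$ and $I'$. As $d_k\le\sigma/2$, we obtain
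$$\mathbb P(U_k>0)\le\frac{9d_k}\sigma,\qquad\mathbb EU_k^2\le\frac{d_k}4(\mathbb EL+d_k)\le d_k\sigma. \tag{7}$$

Let $x_0,\dots,x_M$ be the sequence $Sp^0,\dots,Sp^n$ with the steps without a jump deleted. Suppose that jump $i$ occurs at step $k$. Its midpoint is $\frac12(a^{k-1}+a^k)+\bar z$, where $\bar z$ is the midpoint of the corresponding chord of $K$. Thus $b_i=\beta_k+\langle S\bar z,\varphi_{j_k}\rangle$, and almost surely $0\le b_i\le2\beta_k$. This is (a).

By (6) and (7), the expectations of $M$, $\sum u_i^2$ and $\sum b_i$ are at most one quarter of the bounds in (c). By Markov's inequality, (a) and (c) hold together with probability at least $1/4$. Fix such an outcome.

Both $p^0-a$ and $p^n-a^n$ lie in $K$, which gives (b). Their $\ell^1$ norms are at most $N\sigma^2/(2\kappa)$, and
$$\sum_{i:\,j(i)=j}2u_i-a_j=p^0_j-p^n_j-a_j\le|p_j^0-a_j|+|p_j^n-a_j^n| .$$
This gives (d). ∎

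The guide starts at $x_0$, which is not the element we wish to expand. The third lemma shows that an AWGA can follow it from any starting point.

**LEMMA 2.3.** *Let $x_0,\dots,x_M$ be as above, $F\in\mathcal H$ and $0\le\delta\le1$. There are $M$ AWGA steps with relative errors in $[-1,1-\delta]$ that lead from $F$ to $F'=F-\sum2v_i\psi_i$, where $0\le v_i\le u_i$ and*
$$\|F'-x_M\|^2\le\|F-x_0\|^2+\delta\sum u_i^2 .$$

*Proof.* At step $i$, let $w$ be the inner product of the current residual with $\psi_i$. Subtract $2v_i\psi_i$, where
$$v_i=\min\{u_i,\ w_+/(1+\delta)\}.$$
The step is admissible because $2/(1+\delta)\le2-\delta$.

In the difference between the residual and the guide, only the component along $\psi_i$ changes. It goes from $w-b_i-u_i$ to $w-2v_i-b_i+u_i$. The squared distance therefore increases by
$$4(u_i-v_i)(w-v_i-b_i).$$
This vanishes if $v_i=u_i$. Otherwise $w-v_i\le\delta v_i$, and by (a) the increase is at most $4\delta v_i(u_i-v_i)\le\delta u_i^2$. ∎

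Combining Lemmas 2.2 and 2.3, at most $36B/\sigma$ steps give
$$\|F'\|\le\|F-h\|+2\sigma\sqrt N+\sqrt{2B\kappa}+2\sqrt{\delta B\sigma}. \tag{8}$$

*Proof of Theorem 2.1.* We may assume $B>0$, and we absorb the signs of the coefficients of $h$ into the $\varphi_j$. Apply (8) with $F=f$ and $\sigma=36B/m$, and let $\kappa\to0$. Since further steps cannot increase the residual norm, this proves (4). For $f\in\mathcal A^r$ take $B=1$ and $N=\lceil m^{2/(2r+1)}\rceil$. Then $E_N(f)\le m^{-s_r}$ and $\sqrt N/m\le\sqrt2\,m^{-s_r}$. ∎

*Proof of Theorem 2.2.* For $k\ge1$ choose $h_k$ with $\lceil2^{(k+1)/r}\rceil$ terms, weight at most $1$, and $\|f-h_k\|\le2^{-k}$. The total number $n_k$ of terms in $h_1,\dots,h_k$ is at most $A^22^{k/r}$, where $A$ depends only on $r$.

We proceed in stages. Let $G$ be the approximant at the beginning of stage $k$. We maintain the property that $h=h_k-G$ is a combination of these $n_k$ atoms with weight at most $B=(A+2)k$. This holds for $k=1$, with $G=0$.

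Write $h=Sa$ with $a\ge0$. Apply Lemmas 2.2 and 2.3 with
$$F=f-G,\qquad N=n_k,\qquad\sigma=2^{-k}n_k^{-1/2},\qquad\kappa=4^{-k}/A,\qquad\delta=0 .$$
Here $\kappa\le\sigma$ because $r\ge1/2$. The new approximant is $G'=G+\sum2v_i\psi_i$. Since $0\le v_i\le u_i$, the $j$th coefficient of $h_k-G'$ has modulus at most
$$a_j+\Big(\sum_{i:\,j(i)=j}2u_i-a_j\Big)_+ .$$
By (d), $h_k-G'$ has weight at most $B+A$. Adding $h_{k+1}-h_k$ gives the required property at stage $k+1$.

Stage $k$ takes at most $36B2^k\sqrt{n_k}$ steps, so the first $k$ stages take at most $Ck2^{k/s_r}$ steps. By (8) they leave a residual of norm at most $C\sqrt k\,2^{-k}$. For large $m$, take the largest $k$ with $Ck2^{k/s_r}\le m$. Monotonicity gives
$$\|f_m\|\le C_r(\log m)^{s_r+1/2}m^{-s_r}.$$
For small $m$ use $\|f\|\le1$. ∎

### 2.2. Counter-examples to Faster Rates

Let $\mathcal H$ be an orthogonal sum of planes, with a countably infinite number of planes for each rational $\theta\in(0,1)$. In a plane with parameter $\theta$ and orthonormal basis $e,e'$, take the two atoms $\theta e\pm\sqrt{1-\theta^2}\,e'$. Call the resulting dictionary $\mathcal D_*$.

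**THEOREM 2.3.** *For the dictionary $\mathcal D_*$, and for all $r\ge1/2$, $m\ge1$ and $0\le\delta\le1$,*
$$\mu_m^\delta(\mathcal A^r)\ge\max\Big\{\frac1{16}m^{-s_r},\ \frac16\sqrt{\delta/m}\Big\}.$$

Choose $n$ planes with parameter $\theta$, and let $f^{n,\theta}$ be the average of their $2n$ atoms. Its norm is $\theta/\sqrt n$. Using the zero approximant for $N<2n$, we see that
$$f^{n,\theta}\in\mathcal A^r\quad\text{if }n=1\text{ or }\theta/\sqrt n\le(2n)^{-r}. \tag{9}$$

**LEMMA 2.4.** *An AWGA started at $f=f^{n,\theta}$ satisfies $\|f_m\|\ge\|f\|/2$ in each of the following cases:*

1. *$\theta\le n/(4m)$;*
2. *$\varepsilon_k\le1-\delta$ for $k\le m$, and $\|f\|\le\sqrt{\delta/(8m)}$;*
3. *$\sum_{k\le m}(1-\varepsilon_k^2)\le n/2$.*

*Proof.* Each step acts in one plane and does not increase the norm of the component there. Hence $|\langle f_{k-1},g_k\rangle|\le\theta/n$ for all $k$. In case 3, (1) now gives $\|f_m\|^2\ge\|f\|^2/2$.

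In case 1 the same bound gives $\sum_{k\le m}|c_k|\le1/2$, and in case 2 this follows from (2). Let $y$ be the sum of the vectors $e$ of the $n$ planes. Then $\langle f,y\rangle=\theta$, and $|\langle g,y\rangle|\le\theta$ for every atom $g$. So $\langle f_m,y\rangle\ge\theta/2$, while $\|y\|=\sqrt n$. ∎

*Proof of Theorem 2.3.* Put $\nu=m^{2/(2r+1)}$, $n=\max\{1,\lfloor\nu/2\rfloor\}$ and $\theta=n/(4m)$. Then $\nu/4\le n\le m$, and (9) applies. Case 1 gives the lower bound $\sqrt n/(8m)\ge m^{-s_r}/16$. For $\delta>0$, use case 2 with $n=1$ and let $\theta$ increase to $\sqrt{\delta/(8m)}$. ∎

This completes the proof of (3).

*Remark 2.1.* Up to a power of $\log m$, one element serves for all $m$. Let $f^{(k)}\in\mathcal A^r$ be a counter-example for $m=2^k$, with different planes used for different $k$. Put
$$f=\sum_{k\ge1}\omega_kf^{(k)},\qquad\omega_k=\frac{(4k^2)^{-r}}{2k^2}.$$
Allotting $\lfloor N/(2k^2)\rfloor$ terms to $f^{(k)}$ gives $E_N(f)\le\sum\omega_k(4k^2/N)^r\le N^{-r}$, so $f\in\mathcal A^r$. The components of $f$ evolve independently. For $m\le2^k$, the norm $\|f_m\|$ is therefore at least $\omega_k$ times the lower bound for $f^{(k)}$.

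## 3. RATES OF AWGA IN PARTICULAR DICTIONARIES

One might suspect that the barrier $m^{-1/2}$ is peculiar to $\mathcal D_*$. Call a dictionary *norming* if $\sup_{g\in\mathcal D}|\langle f,g\rangle|\ge c\|f\|$ for some $c>0$ and all $f$. In that case Matching Pursuit converges geometrically, by (1). All other dictionaries have the barrier.

**THEOREM 3.1.** *If $\mathcal D$ is not norming, then for $0<\delta\le1$,*
$$\limsup_{m\to\infty}\sqrt{m/\delta}\ \mu_m^\delta(A_1)\ge\frac1{300},\qquad\limsup_{m\to\infty}\ m\,\mu_m(A_1)\ge\frac1{300}.$$

*Proof.* Let $|\cdot|_1$ be the gauge of $A_1$. We have $\|h\|^2\le|h|_1\sup_g|\langle h,g\rangle|$ on the span of $\mathcal D$, and $\mathcal D$ is not norming. So there are elements $h$ with $|h|_1=1$ and with $\gamma=\|h\|$ arbitrarily small. Separating $2h$ from $A_1$, we find $y$ with $\langle h,y\rangle\ge1/2$ and $\langle x,y\rangle\le|x|_1$ for all $x$. Put
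$$Q(x)=(\|x\|\,|x|_1)^{1/2},\qquad\Lambda=\sup_{0<|x|_1<\infty}\frac{\langle x,y\rangle}{Q(x)} .$$
Then $1/(2\sqrt\gamma)\le\Lambda\le\|y\|^{1/2}$. Choose $f$ with $|f|_1=1$ and $\langle f,y\rangle\ge\frac34\Lambda Q(f)$, and let $\theta=\|f\|$. From $\langle f,y\rangle\le1$ we get $\theta\le8\gamma$.

Suppose that an AWGA for $f$ has $\sum_{k\le m}|c_k|\le1/8$. Since $\|G_m\|\le2\theta$, we have $Q(G_m)\le\sqrt\theta/2$. The choice of $f$ gives $Q(G_m)+Q(f_m)\ge\frac34\sqrt\theta$. As $|f_m|_1\le9/8$, it follows that $\|f_m\|\ge\theta/18$.

The supposition always holds for $m=\lfloor1/(16\theta)\rfloor$, since $|c_k|\le2\theta$. By (2), it holds for $m=\lfloor\delta/(128\theta^2)\rfloor$ when all $\varepsilon_k\le1-\delta$. Letting $\gamma\to0$ proves both assertions. ∎

Our first example is a time-frequency dictionary for which the relative errors exactly double the best exponent.

**EXAMPLE 3.1.** Let $\mathcal D\subset L^2(\mathbb R)$ consist of the normalized Gabor atoms
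$$e^{-(t-u)^2/\lambda^2}\cos\big(\xi(t-u)\big),$$
with $(\lambda,u,\xi)$ in a compact box in $(0,\infty)\times\mathbb R^2$ with nonempty interior. Let $\mathcal H$ be their closed span. It is infinite-dimensional and $\mathcal D$ is compact, so $\mathcal D$ is not norming.

The atoms depend real-analytically on the three parameters. Taylor polynomials of degree $k$ on finitely many small boxes give a subspace $V$ of dimension $O(k^3)$ within distance $C2^{-k}$ of every atom. By Carathéodory's theorem, a convex combination of elements of $\pm\mathcal D$ has the same projection onto $V$ as one with $\dim V+1$ terms. The two combinations differ by at most $2C2^{-k}$. Taking $k=\lceil\log_2m\rceil$ in Theorem 2.1, we obtain for $m\ge2$
$$\mu^\delta_m(A_1)\le C\frac{(\log m)^{3/2}}m+12\sqrt{\frac\delta m}.$$
By Theorem 3.1, the best exponent uniformly on $A_1$ is $1/2$ for each fixed $\delta>0$. For $\delta=0$ it is $1$, up to the logarithmic factor.

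The second example concerns sparse coefficient sequences. Here our bounds do not meet.

**EXAMPLE 3.2.** For $0<p<1$, let $A_p$ be the set of sums $\sum a_jg_j$ with $\sum|a_j|^p\le1$. Keeping the $N$ largest terms and applying Maurey's argument to the rest gives $E_{2N}(f)\le N^{1/2-1/p}$. By Theorem 2.1, in every dictionary,
$$\mu_m(A_p)\le C_p\,m^{-(1-p/2)}.$$

For a lower bound, put $N=\lceil(4m)^{1/(2-p)}\rceil$ and $n=\lceil N^{1-p}\rceil$. Consider the tree formed by a path of $n$ edges with $N$ leaves attached at each end. Take the atoms $(\mathbf 1_x-\mathbf 1_y)/\sqrt2$, one for each edge $xy$, as a dictionary for their span. Let $f$ equal $1$ on the left leaves, $-1$ on the right leaves, and $0$ on the path. It has $2N$ coefficients of modulus $\sqrt2$ and $n$ of modulus $\sqrt2N$, so $c_pN^{-1/p}f\in A_p$ for some $c_p>0$.

An AWGA step replaces two adjacent values by convex combinations of them with the same sum. All values thus stay in $[-1,1]$. The sum of the values to the left of a path edge starts at $N$. It changes only when that edge is used, and then by at most $2$. Since $m\le nN/4$, for some path edge this sum is still at least $N/2$ after $m$ steps. It involves at most $2N$ vertices, so $\|f_m\|\ge\sqrt{N/8}$. After normalization,
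$$\sup_{\mathcal D}\mu_m(A_p)\ge c'_p\,m^{-1/(2p)}.$$
In particular, there is no $p<1$ for which the $m$-term exponent $1/p-1/2$ can be retained in all dictionaries.

## 4. AWGA WITH PRESCRIBED RELATIVE ERRORS

In [GN01] the sequence $\{\varepsilon_m\}$ is given before the algorithm starts, whereas in Section 2 we adapted it to $f$. We now show that the exponent $s_r$ can be approached with a sequence that depends on $r$ alone.

**THEOREM 4.1.** *Let $r>1/2$ and $0<\alpha<1$. Suppose that $\{\varepsilon_m\}\subset[-1,1]$ satisfies $C_1m^{-\alpha}\le1-\varepsilon_m\le C_2m^{-\alpha}$ with $C_1,C_2>0$. Put*
$$s^*=\min\Big\{\frac{1+\alpha}2,\ r(1-\alpha)\Big\}.$$

1. *Let $0<s<s^*$. For every dictionary and every $f\in\mathcal A^r$, the atoms can be chosen so that $\|f_m\|\le Cm^{-s}$ for all $m\geq1$. The constant depends only on $r,\alpha,s,C_1,C_2$.*
2. *For the dictionary $\mathcal D_*$ there are $f\in\mathcal A^r$ and $c>0$ such that every choice of atoms gives $\|f_m\|\ge c\,m^{-s^*}(\log m)^{-2r-2}$ for $m\ge2$.*

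The exponent $s^*$ is largest for $\alpha=(2r-1)/(2r+1)$, where it equals $s_r$.

The proof needs a substitute for Lemma 2.3. We can no longer choose the size of a step, but we can use the same atom several times in a row.

**LEMMA 4.1.** *Let $x_0,\dots,x_M$ be as in Lemma 2.2, $F\in\mathcal H$ and $\tau>0$. Suppose that the prescribed relative errors satisfy $0<\delta'\le1-\varepsilon_k\le\delta\le1/4$. Then at most $M+\|F\|^2/(\delta'\tau^2)$ AWGA steps lead from $F$ to an element $F'=F-\sum q_i\psi_i$ with*
$$\|F'-x_M\|^2\le\|F-x_0\|^2+\delta\sum u_i^2+4\delta\|x_0\|^2+4\tau\sum b_i, \tag{10}$$
$$\sum|q_i|\le4\sum u_i+4\sum b_i+2M\tau+\sqrt M\,\|F\|. \tag{11}$$

*Proof.* We treat $i=1,\dots,M$ in turn and omit the index. The inner product of the guide with $\psi$ goes from $\xi=b+u$ to $\xi'=b-u$. Note that $\xi-|\xi'|=2\min\{u,b\}$. Put
$$Y=(1+4\delta)|\xi'|+\tau .$$
Let $w$ be the inner product of the current residual with $\psi$. A step with the atom $\psi$ multiplies it by $-\varepsilon_k$. Make such steps, possibly none, until its value $w'$ first satisfies $|w'|\le Y$ and $w'\xi'\ge0$.

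By (1), a step made while the modulus exceeds $Y$ lowers the squared norm by at least $\delta'\tau^2$. There is at most one other step for each $i$. This bounds the number of steps. Moreover,
$$|q|=|w-w'|\le2Y+(w^2-w'^2)^{1/2},$$
and the numbers $w^2-w'^2$ sum to at most $\|F\|^2$. The Cauchy–Schwarz inequality gives (11).

The squared distance to the guide changes by $\zeta'^2-\zeta^2$, where
$$\zeta=|w-\xi|\ge\big||w|-\xi\big|,\qquad\zeta'=\big||w'|-|\xi'|\big| .$$
We distinguish two cases.

1. Suppose that $|w'|>|\xi'|$. Then $\zeta'-\zeta\le2\min\{u,b\}$ and $\zeta'\le4\delta\max\{u,b\}+\tau$. Hence
$$\zeta'^2-\zeta^2\le2\zeta'(\zeta'-\zeta)\le16\delta ub+4\tau b .$$

2. Suppose that $|w'|\le|\xi'|$. If $|w|>Y$, the stopping rule would give $|w'|>(1-\delta)^2Y\ge|\xi'|$. So $|w|\le Y$, and at most one step was made. If none was made, or if $w<0$, then $\zeta'\le\zeta$. In the remaining case $w>0>\xi'$ and one step was made, with relative error $\varepsilon$. Then
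$$\zeta'=|\xi'|-\varepsilon w\le\varepsilon\zeta+(1-\varepsilon)u,$$
and convexity gives $\zeta'^2\le\zeta^2+\delta u^2$.

Summing over $i$ and using $4\sum u_ib_i=\|x_0\|^2-\|x_M\|^2$ proves (10). ∎

*Proof of Theorem 4.1.* The assumptions $0<s<s^*$ and $r>1/2$ allow us to choose $\beta$ with
$$\max\Big\{0,\ s-\frac{1-\alpha}2\Big\}<\beta<\min\Big\{\alpha,\ s-\frac s{2r}\Big\}.$$
Then choose $\gamma>0$ with $2s+\alpha-2\beta+2\gamma<1$. Since $\beta<\alpha$, we also have $2s-\beta<1$.

Let $m_k=2^{k^2}$ and fix an atom $g^*$. Choose $h_k$ with $\lceil(8m_{k+1}^s)^{1/r}\rceil$ terms, weight at most $1$, and $\|f-h_k\|\le m_{k+1}^{-s}/4$. Consider the following property.

$(P_k)$: *$\|f_{m_k}\|\le m_k^{-s}$, and $G_{m_k}$ is a combination, with weight at most $4^k-1$, of $g^*$ and the atoms of $h_1,\dots,h_{k-1}$.*

We show that for large $k$, a run satisfying $(P_k)$ can be continued so that $(P_{k+1})$ holds. All $o(\cdot)$ terms below refer to $k\to\infty$ and are uniform in $f$ and $\mathcal D$.

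Write $m=m_{k+1}$, $\rho=m^{-s}$, $F=f_{m_k}$ and $h=h_k-G_{m_k}$. Then $\|F-h\|\le\rho/4$. The combination $h$ has $N\le m^{s/r+o(1)}$ terms and weight at most $B=4^k=m^{o(1)}$. Since $m_k=m^{1-o(1)}$, both $\|F\|$ and $\|h\|$ are at most $\rho m^{o(1)}$. Apply Lemmas 2.2 and 4.1 with
$$\sigma=\rho^2m^\beta,\quad\kappa=\frac{\rho^2}{32B},\quad\tau=\sigma m^{-\gamma},\quad\delta=C_2m_k^{-\alpha},\quad\delta'=C_1m^{-\alpha}.$$
For this application, replace the relative errors after time $m$ by $\varepsilon_m$. The number of steps is at most
$$m^{2s-\beta+o(1)}+m^{2s+\alpha-2\beta+2\gamma+o(1)}=o(m).$$
As $m-m_k\ge m/2$, for large $k$ the procedure ends before time $m$, and the replaced values are never used.

We next estimate the residual. The ratio $\sigma\sqrt N/\rho\le m^{\beta-s+s/(2r)+o(1)}$ decays like a power of $m$. By Lemma 2.2(b), both $\|F-x_0\|$ and $\|x_M\|$ are at most $\rho/4+o(\rho)$. By Lemma 2.2(c), the last three terms in (10) sum to at most
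$$\rho^2m^{o(1)}\big(m^{\beta-\alpha}+m^{-\alpha}+m^{-\gamma}\big)=o(\rho^2).$$
Thus $\|F'\|\le\rho/2+o(\rho)\le\rho$.

It remains to estimate the weight. Lemma 2.2(d) gives
$$4\sum u_i\le2B+64BN\sigma^2/\rho^2=2B+o(1).$$
The other terms in (11) sum to at most $m^{o(1)}(m^{-\beta}+m^{-\gamma}+m^{-\beta/2})=o(1)$. Use $g^*$ for all the remaining steps up to time $m$. Together these steps change its coefficient by at most $2\rho$. The weight of $G_m$ is then at most $3B-1+o(1)\le4B-1$, and $(P_{k+1})$ holds.

The induction step therefore works for all $k\ge k_0$, where $k_0$ depends only on $r,\alpha,s,C_1,C_2$. For fixed atoms the algorithm is linear, so we may replace $f$ by $m_{k_0}^{-s}f\in\mathcal A^r$. Using $g^*$ for the first $m_{k_0}$ steps then gives $(P_{k_0})$. By monotonicity between the times $m_k$, we have $\|f_m\|\le m^{-s+o(1)}$ as $m\to\infty$. Since $s<s^*$ was arbitrary, part 1 follows.

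For part 2, fix $m$. Case 2 of Lemma 2.4, with $n=1$ and $\delta=\min\{1,C_1m^{-\alpha}\}$, gives an element of $\mathcal A^r$ with $\|f_m\|\ge cm^{-(1+\alpha)/2}$. Next, $\sum_{k\le m}(1-\varepsilon_k^2)\le Cm^{1-\alpha}$. Take $n=\lceil2Cm^{1-\alpha}\rceil$ and a rational $\theta$ with
$$\tfrac12(2n)^{-r}\le\theta/\sqrt n\le(2n)^{-r}.$$
By (9) and case 3, we obtain an element of $\mathcal A^r$ with $\|f_m\|\ge cm^{-r(1-\alpha)}$. Both bounds remain valid when only a subsequence of $\varepsilon_1,\dots,\varepsilon_m$ is used. The construction of Remark 2.1 therefore applies and gives the required $f$. ∎

## 5. CONCLUSION

We have determined the worst-case cost of requiring an expansion to have nonincreasing residual norms. With freely chosen atoms, an $N$-term exponent $r\ge1/2$ with bounded weights becomes $2r/(2r+1)$. For $r>1/2$ this requires relative errors approaching $1$, the regime excluded from the general convergence theorem of [GN01]. Theorem 4.1 shows how fast they should approach $1$. If they do so too slowly, the coefficients cannot become large enough. If they do so too fast, too little energy is removed.

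Three questions remain open. We do not know whether the logarithm in Theorem 2.2 is necessary. On $A_p$, Example 3.2 and Lemma 2.4 with $n=1$ only place the best exponent between $1-p/2$ and $\min\{1,1/(2p)\}$. Finally, it would be interesting to know for which dictionaries a rate faster than $m^{-1/2}$ is compatible with weakness parameters bounded away from zero.
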